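# Root Finding Past the Right Angle: Polylogarithmically Many Evaluations in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

A vector function is increasing when a step in the design and the resulting step in the response never make an obtuse angle. This assumption underlies Bounding RA and the cutting-plane methods for root finding. We show that in fixed dimension a far weaker assumption still permits fast root finding: the angle need only stay away from $\pi$.

Let $g:\mathbb R^q\to\mathbb R^q$ be $L$-Lipschitz, with a root within distance $R$ of the initial guess, and let the angle never exceed $\pi-\theta$. We give a randomized algorithm that reaches residual $\eta$ in $O(\log^{2q-1}(2LR/\eta))$ expected evaluations, where the constant depends only on $q$ and $\theta$. It tolerates arbitrary evaluation errors up to a fixed fraction of $\eta$, so sample paths need no structure of their own. In particular, in fixed dimension, the fixed point of a contraction of $\mathbb R^q$ in an *unknown* norm can be approximated with polylogarithmically many evaluations. The constant then depends on the distortion of that norm.

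We also prove that $\Omega(\log^q(LR/\eta))$ evaluations are necessary as soon as any fixed obtuse angle is allowed.

Additional Key Words and Phrases: Stochastic root finding, retrospective approximation, multidimensional bisection, nonexpansive maps, query complexity

## 1. INTRODUCTION

Consider one equation $g(x)=0$ in one unknown. If $g$ is increasing, bisection gains a binary digit with each evaluation, however steep or flat $g$ may be. The hypothesis can be read in two ways: the response moves *with* the design, or the response never moves *against* the design.

In $q\ge2$ dimensions these readings differ. Write $\Delta x=x-x'$ and $\Delta g=g(x)-g(x')$. The first reading says that the angle between $\Delta x$ and $\Delta g$ is at most $\pi/2$. Pasupathy and Schmeiser [2009] adopt it for the stochastic root-finding problem (SRFP), and they close by asking how far outside this class their bounding algorithms can be trusted. The second reading says only that the angle is not close to $\pi$.

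We ask whether any algorithm keeps the speed of bisection under the second reading. There is reason for doubt. Under the first reading an evaluation excludes a half-space of candidate roots, while under the second it excludes only a narrow cone. With no restriction on the angle, the cost is exponential in the number of digits. We prove that the answer is nevertheless yes, up to a power that depends on $q$.

### 1.1 Motivation

**1.1.1 Equilibria.** Many SRFPs ask for a fixed point of a simulated response map $f$, as in the retailer example of Pasupathy and Schmeiser. A natural stability hypothesis is that $f$ contracts, or at least does not expand, *some* norm. The analyst seldom knows which one, and $x-f(x)$ need not be increasing. Iterating $f$ requires no knowledge of the norm, but its cost is proportional to $1/(1-\beta)$ for contraction factor $\beta$. We replace this factor by a power of its logarithm.

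**1.1.2 Mismatched Units.** An increasing function may cease to be increasing when one response is measured in different units, or when designs and responses pass through nonlinear scales. Such changes preserve the weaker angle condition, provided that their slopes are bounded above and away from zero.

### 1.2 Problem Statement

Take the target and the initial guess to be the origin, and let $\|\cdot\|$ be the Euclidean norm. We make two assumptions on $g:\mathbb R^q\to\mathbb R^q$.

**(A1)** There is $K\ge1$ such that $\|\Delta x\|\le K\|\Delta x+\lambda\,\Delta g\|$ for all $x,x'$ and all $\lambda\ge0$.

**(A2)** The function $g$ is $L$-Lipschitz and has a root $x^*$ with $\|x^*\|\le R$.

Write $K=1/\sin\theta$ with $0<\theta\le\pi/2$. Minimizing over $\lambda$ shows that (A1) holds exactly when the angle between $\Delta x$ and any nonzero $\Delta g$ is at most $\pi-\theta$. The increasing functions are the case $K=1$.

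*Given.* The numbers $K$ and $R$, a tolerance $0<\eta\le LR$, and a simulation that returns an estimate $\bar y(x)$ of $g(x)$ at any requested $x$.

*Find.* A point $x$ with $\|g(x)\|\le\eta$.

Throughout, $\ell=\log_2(2LR/\eta)$.

**THEOREM 1.1.** *For each $q\ge2$ and $K\ge1$ there are constants $\delta>0$ and $C$ with the following property. Let $g$ satisfy (A1) and (A2), and let every requested estimate satisfy $\|\bar y(x)-g(x)\|\le\delta\eta$. Then the algorithm of Section 3 stops at a point with $\|g(x)\|\le\eta$. Its number of evaluations is at most a random variable $N$ that does not depend on the estimation errors, and*
$$\mathrm E N\le C\,\ell^{\,2q-1}.$$

**THEOREM 1.2.** *For each $q\ge2$ and $K>1$ there is $c>0$ such that, for all large enough $\ell$, no randomized algorithm using at most $c\,\ell^q$ exact evaluations succeeds with probability at least $1/2$ on every $g$ satisfying (A1) and (A2).*

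### 1.3 Scope

We do not assume that $g$ is differentiable or conservative, that its root is unique, or that $\|g\|$ grows at any rate. We do assume that $g$ is defined on all of $\mathbb R^q$. Our constants grow rapidly with $q$ and $K$, so the results concern high accuracy and poor conditioning in fixed dimension. We make no claim about practical performance.

## 2. LITERATURE REVIEW

### 2.1 Methods That Know the Geometry

For $K=1$ and fixed $q$, cutting-plane methods need $O(\ell)$ evaluations [Nemirovski et al. 2010]. For noisy increasing functions, see Yoon and Loizou [2026] and the references there.

Polylogarithmic bounds are also known for maps that are nonexpansive in a *specified* norm. Huang et al. [1999] treat the Euclidean norm. Shellman and Sikorski [2003] and Chen et al. [2024] treat the maximum norm, and Haslebacher et al. [2025] treat every $\ell_p$ norm. The last two results are polynomial in $q$, and so are far better than ours where they apply. All of these methods use the norm to decide where to evaluate. Hollender et al. [2023] instead use known signs of the cross effects between coordinates.

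### 2.2 Methods That Do Not

Anchored fixed-point iteration works for nonexpansive maps in any norm, at a cost of order $1/\eta$ [Sabach and Shtern 2017]. Bisection by topological degree [Eiger et al. 1984] needs no monotonicity. For general Lipschitz functions, however, the worst-case cost is of order $(LR/\eta)^{q-1}$ [Hirsch et al. 1989; Chen and Deng 2008]. We know of no earlier polylogarithmic bound under (A1) with $K>1$, or for nonexpansive maps in an arbitrary unknown norm, that covers every fixed dimension.

### 2.3 Borrowed Ideas

Our analysis uses Minty's [1962] parametrization of a graph by $x+\lambda g(x)$. Lemma 4.4 is a quantitative relative of a theorem of Alberti and Ambrosio [1999], which says that a monotone map has $k$-dimensional values only on a set of dimension at most $q-k$. Pushing a small set into a grid skeleton is due to Federer and Fleming [1960]. Building a chain map face by face is standard in computational homology [Kaczynski et al. 2004], and randomly shifted dyadic grids are familiar from Arora [1998].

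The lower bound hides one binary search inside another, as do the lower bounds for Tarski fixed points of Etessami et al. [2020] and Chen et al. [2026].

## 3. THE FILLING ALGORITHM

Like Bounding RA, the Filling Algorithm (FA) looks for small sets of designs whose responses surround the target. It keeps a dyadic subdivision of a large cube. A face of any dimension is subdivided only when the responses on its boundary enclose a hole that the responses seen so far cannot fill.

Rescale the designs so that $R=1$. FA does not use $L$, and it is unaffected when $g$, $\bar y$ and $\eta$ are multiplied by a common factor. We therefore also take $L=1$, so that $\eta\le1$. Set
$$D=K(\sqrt q+5),\qquad \epsilon_k=(16D)^{k-q-1}\quad(0\le k<q),\qquad \delta=\epsilon_0/2,$$
$$M=\lceil 7K\sqrt q\,\rceil,\qquad \rho=\frac{\eta}{4\sqrt q\,(M+1)}.$$
FA works with $G(x)=g(x)+\rho x$ through the estimate $Y(x)=\bar y(x)+\rho x$.

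### 3.1 Definitions

*Relative distance.* For nonzero $y,y'\in\mathbb R^q$, put
$$\Psi(y)=\big(\ln\|y\|,\ y/\|y\|\big)\in\mathbb R^{q+1},\qquad d(y,y')=\|\Psi(y)-\Psi(y')\|.$$
For $0\le t\le1/2$, elementary estimates give
$$\|y'-y\|\le t\|y\|\ \Rightarrow\ d(y,y')\le3t,\qquad\quad d(y,y')\le t\ \Rightarrow\ \|y'-y\|\le3t\|y\|.\tag{1}$$

*Faces.* Draw $\omega$ uniformly from $[0,1)^q$, and let $Q=\omega+[-M,M]^q$. For $s\in\{1,\frac12,\frac14,\dots\}$, a *$k$-face of side $s$* is a closed $k$-dimensional face of a cube of the grid $\omega+s\mathbb Z^q$. For $k\ge1$ it is the union of $2^k$ *children*, which are $k$-faces of side $s/2$.

To *split* a face is to mark it, and all of its faces of positive dimension, as split. The *present* faces are the faces of the unit cubes in $Q$, together with all faces of children of split faces.

*Chains.* All chains and homology groups have coefficients modulo 2. For a face $F$, let $\mathcal K_k(F)$ be the abstract simplicial complex whose vertices are the evaluated points in $F$. A set of these points is a simplex when $d(Y(p),Y(p'))\le\epsilon_k$ for every two of its members $p,p'$.

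Extend $Y$ affinely over each simplex. By (1), the extension does not vanish. A $(q-1)$-cycle $z$ of $\mathcal K_{q-1}(F)$ is *odd* if $Y(z)$ is nonzero in $H_{q-1}(\mathbb R^q\setminus\{0\})$, that is, if it crosses a generic ray from the origin an odd number of times. The responses at the vertices of an odd cycle contain the target in their convex hull.

### 3.2 FA Logic and Listing

FA tries to attach to each present $k$-face $F$, $k<q$, a $k$-chain $c(F)$ of $\mathcal K_k(F)$ such that
$$\partial c(F)=c(\partial F).\tag{2}$$
Here $c(\partial F)$ is the sum of $c$ over the facets of $F$, and $c(p)=p$ for a vertex $p$.

0. Draw $\omega$. No face is split.
1. Evaluate $Y$ at each present vertex that has not been evaluated. If some $\|Y(p)\|\le\eta/2$, return $p$.
2. For $k=1,\dots,q-1$, treat the present $k$-faces $F$ in order of increasing side.
   - If $F$ is split, let $c(F)$ be the sum of $c$ over its children.
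   - Otherwise, let $c(F)$ be any $k$-chain of $\mathcal K_k(F)$ satisfying (2). If there is none, then $F$ *fails*: split it and go to 1.
3. Find an unsplit present $q$-face $F$ for which $c(\partial F)$ is odd. This face *fails*: split it and go to 1.

Equation (2) also holds for a split face. Indeed, the interior facets of its children cancel in pairs, and its own facets are split or are vertices. It follows that each $c(\partial F)$ is a cycle of $\mathcal K_{k-1}(F)$, where $k=\dim F$.

Solving (2) is linear algebra modulo 2. For fixed $q$, the bookkeeping is therefore polynomial in the number of evaluations.

## 4. CONVERGENCE AND COST

### 4.1 Outline

- Lemma 4.1 records the consequences of (A1).
- Lemma 4.2 shows that FA stops with a correct answer.
- Lemma 4.3 shows that a $k$-face fails only near the root, or where the true image of a nearby ball is at least $k$-dimensional in a quantitative sense.
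- Lemma 4.4 shows that such places form a set of dimension at most $q-k$.

A randomly placed $k$-face meets a set of dimension $q-k$ in few places, and this gives the bound on the cost. FA may overlook thin features of $g$, and no step of the proof asserts that it finds them all.

We use invariance of domain and textbook facts about homology [Munkres 1984]. The letters $C$ and $c_0$ denote positive constants that depend only on $q$ and $K$ and may change from line to line.

### 4.2 Convergence

**LEMMA 4.1.** *For $\lambda>0$, the map $\Phi_\lambda(x)=x+\lambda G(x)$ is a bijection of $\mathbb R^q$, its inverse is jointly continuous in $\lambda$ and the argument, and*
$$\|\Delta x\|\le K\|\Delta\Phi_\lambda\|,\qquad \|\Delta x\|+\lambda\|\Delta G\|\le3K\|\Delta\Phi_\lambda\|.\tag{3}$$
*The function $G$ has a unique root $u$. It satisfies $\|u\|\le K+1$ and*
$$(\rho/K)\|x-u\|\le\|G(x)\|\le2\|x-u\|.\tag{4}$$

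PROOF. By (A1), the map $x\mapsto x+\lambda g(x)$ is injective and has closed range. Its range is open by invariance of domain, so it is onto. The map $\Phi_\lambda$ is $1+\lambda\rho$ times a map of this form. This gives bijectivity and the first inequality in (3). The second follows from $\lambda\|\Delta G\|\le\|\Delta\Phi_\lambda\|+\|\Delta x\|$.

If $\Phi_\lambda(x)=w$ and $\Phi_{\lambda'}(x')=w'$, then $\|x-x'\|\le K\|w-w'-(\lambda-\lambda')G(x')\|$. This gives continuity of the inverse.

Finally, $G(x)/\rho=x+g(x)/\rho$, so $G$ has exactly one root $u$. Applying (A1) with $\lambda=1/\rho$ gives $\|u-x^*\|\le K\|x^*\|$ and the lower bound in (4). The upper bound holds because $G$ is 2-Lipschitz. □

Until FA stops, each evaluated $p$ satisfies $\|Y(p)\|>\eta/2$, and hence $\|Y(p)-G(p)\|\le\epsilon_0\|Y(p)\|$. Let $\xi$ be a point of a simplex of $\mathcal K_k(F)$, and let $p$ be a vertex of that simplex. By (1),
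$$\|Y(\xi)-Y(p)\|\le3\epsilon_k\|Y(p)\|,\qquad \|Y(\xi)-G(p)\|\le5\epsilon_k\min\{\|Y(\xi)\|,\|G(p)\|\}.\tag{5}$$

**LEMMA 4.2.** *Step 3 always finds a face. No face of side at most $s_{\min}=\epsilon_0\eta/(2\sqrt q)$ fails. Consequently FA stops, and the returned point satisfies $\|g(p)\|\le\eta$.*

PROOF. The sum of $c(\partial F)$ over the unsplit present $q$-faces equals $z$, the sum of $c$ over the unit $(q-1)$-faces in $\partial Q$. It suffices to show that $z$ is odd.

Let $X(\xi)$ be the affine interpolation of the design points themselves. On the unit faces in $\partial Q$, the assignment $F\mapsto X(c(F))$ is a chain map that fixes vertices and sends each face to a chain inside that convex face. By the acyclic carrier theorem, $X(z)$ represents the fundamental class of $\partial Q$. The point $u$ lies inside $Q$, at distance at least $M-K-2\ge4K\sqrt q$ from $\partial Q$. Hence $X(z)-u$ is nonzero in $H_{q-1}(\mathbb R^q\setminus\{0\})$.

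Let $\xi$ lie in a simplex of $z$ with vertex $p$. Then $\|X(\xi)-p\|\le\sqrt q\le\|p-u\|/(4K)$, and (5) gives $\|Y(\xi)-G(p)\|\le\|G(p)\|/(4K)$. Applying (3) to the pair $p,u$, we obtain for every $\lambda\ge0$
$$\|X(\xi)-u+\lambda Y(\xi)\|\ge\Big(\frac1{3K}-\frac1{4K}\Big)\big(\|p-u\|+\lambda\|G(p)\|\big)>0.$$
The straight-line homotopy from $X-u$ to $Y$ therefore avoids the origin, and $z$ is odd.

If $F$ has side at most $s_{\min}$, any two evaluated points in $F$ satisfy $\|Y(p)-Y(p')\|\le2\epsilon_0\eta\le4\epsilon_0\|Y(p)\|$. Their relative distance is at most $12\epsilon_0\le\epsilon_1$. So $\mathcal K_k(F)$ is a full simplex for $k\ge1$, the cycle $c(\partial F)$ bounds in it, and $F$ does not fail.

Each face fails at most once, and only finitely many faces in $Q$ have side above $s_{\min}$. Thus FA stops. At the returned point, $\|g(p)\|\le\eta/2+\rho\|p\|+\delta\eta\le\eta$. □

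### 4.3 Where Faces Fail

For $1\le k<q$, let $\Sigma_k\subset\mathbb R^{q+1}$ be the set of points having at least $k$ coordinates in $\epsilon_{k-1}\mathbb Z$. It is a periodic union of planes of codimension $k$. Write $B(v,r)$ for a closed ball.

*Definition.* Let $1\le k\le q$. A point $v\in s\mathbb Z^q$ is *$k$-heavy at scale $s$* if either

(i) $u\in B(v,3Ds)$; or

(ii) condition (i) fails, $k<q$, and $\Psi(G(B(v,2Ds)))$ meets every translate of $\Sigma_k$.

Heaviness depends on neither $\omega$ nor the estimation errors.

**LEMMA 4.3.** *Suppose that a $k$-face $F$ with side $s$ and center $a$ fails. Then any $v\in s\mathbb Z^q$ with $\|v-a\|_\infty\le s/2$ is $k$-heavy at scale $s$.*

PROOF. Suppose that $v$ is not $k$-heavy. Write $\epsilon=\epsilon_{k-1}$, $\mathcal K=\mathcal K_{k-1}(F)$, $z=c(\partial F)$ and $B=B(a,Ds)$. Then $B\subset B(v,2Ds)$, and $G$ does not vanish on $B$.

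*Step 1: interpolated responses are close to true responses.* For $\xi\in|\mathcal K|$, put $\lambda(\xi)=s/(\epsilon\|Y(\xi)\|)$ and define $h(\xi)$ by
$$h(\xi)+\lambda(\xi)\,G(h(\xi))=a+\lambda(\xi)\,Y(\xi).\tag{6}$$
By Lemma 4.1, $h$ is well defined and continuous. Let $p$ be a vertex of a simplex containing $\xi$. From (3) and (5),
$$\|h(\xi)-p\|\le K\big(\|a-p\|+\lambda(\xi)\|Y(\xi)-G(p)\|\big)\le K(\sqrt q/2+5)s.$$
Hence $h(\xi)\in B$. Equation (6) now gives
$$\|G(h(\xi))-Y(\xi)\|\le D\epsilon\|Y(\xi)\|.\tag{7}$$
With (1) and (5), this yields
$$d\big(G(h(\xi)),Y(p)\big)\le3D\epsilon+9\epsilon\le5D\epsilon.\tag{8}$$
Since $B$ is convex, the singular cycle $h(z)$ bounds in $B$. This includes $k=1$, where $z$ is the sum of two points.

If $k=q$, then $G(h(z))$ bounds in $\mathbb R^q\setminus\{0\}$, and by (7) it is homotopic there to $Y(z)$. So $z$ is not odd, which is a contradiction. From now on let $k<q$.

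*Step 2: the true image maps into a complex of dimension $k-1$.* The compact set $E=\Psi(G(B))$ misses some translate of $\Sigma_k$. Move the origin of $\mathbb R^{q+1}$ so that this translate is $\Sigma_k$. By compactness there is $\tau\in(0,\epsilon/2)$ such that every point of $E$ has at most $k-1$ coordinates within $\tau$ of $\epsilon\mathbb Z$.

Let $\Pi_0:\mathbb R\to\mathbb R$ equal $\epsilon(j+\frac12)$ on $[\epsilon j+\tau,\ \epsilon(j+1)-\tau]$ for each integer $j$, and let it interpolate linearly in between. Let $\Pi$ apply $\Pi_0$ to every coordinate. Then $\Pi$ moves points by at most $\sqrt{q+1}\,\epsilon\le D\epsilon$. It maps $E$ into $S$, the $(k-1)$-skeleton of the cubical grid with vertex set $(\epsilon(\mathbb Z+\frac12))^{q+1}$.

Put $P=\Pi\circ\Psi\circ G\circ h$. The cycle $P(z)$ bounds in $S$. Let $S'$ be the union of the closed cells of $S$ that meet $P(|\mathcal K|)$. Because $S$ has no $k$-cells, $H_k(S,S')=0$, and so $H_{k-1}(S')\to H_{k-1}(S)$ is injective. Therefore $P(z)$ already bounds in $S'$.

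*Step 3: return to the evaluated points.* By (8), $P(\xi)$ is within $6D\epsilon$ of $\Psi(Y(p))$ for every vertex $p$ of a simplex containing $\xi$. Every point of $S'$ is then within $7D\epsilon$ of some $\Psi(Y(p))$.

For $w\in S'$, give each vertex $p$ a weight proportional to $(8D\epsilon-\|w-\Psi(Y(p))\|)_+$. Vertices of positive weight have responses at relative distance at most $16D\epsilon=\epsilon_k$ from one another. The weights thus define a continuous map $\varphi:S'\to|\mathcal K_k(F)|$, and $\varphi(P(z))$ bounds in $|\mathcal K_k(F)|$.

The vertices of a simplex containing $\xi$ all have positive weight at $P(\xi)$. So $\xi$ and $\varphi(P(\xi))$ lie in a common simplex, and $\varphi\circ P$ is homotopic to the inclusion of $|\mathcal K|$ in $|\mathcal K_k(F)|$. Hence $z$ bounds in $\mathcal K_k(F)$. Equation (2) has a solution, which is a contradiction. □

### 4.4 Cost

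**LEMMA 4.4.** *Let $s_{\min}<s\le r\le2$. Consider the points of $[-M-2,M+2]^q$ that are $k$-heavy at scale $s$ and lie in a given cube of side $4r$. There are at most $C$ of them if $k=q$, and at most $C\ell\,(r/s)^{q-k}$ if $k<q$.*

PROOF. At most $C$ lattice points satisfy (i). Let $V$ be the set of points under consideration that satisfy (ii). Restricting to one residue class of a coarser lattice loses a constant factor, so we may assume that the balls $B(v,2Ds)$, $v\in V$, are at distance at least $s$ from one another.

Put $t=s/r$. In each ball choose a maximal set of points whose $G$-values are at relative distance more than $t$ from one another. Let $n_v$ be its size. Then $n_v$ balls of radius $t$ cover $\Psi(G(B(v,2Ds)))$. A uniformly random translate of $\Sigma_k$ meets a given ball of radius $t$ with probability at most $\binom{q+1}{k}(2t/\epsilon_{k-1})^k$. Condition (ii) therefore forces
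$$n_v\ge c_0\,t^{-k}.\tag{9}$$

By (4), every chosen point satisfies $\rho s_{\min}\le\|G(x)\|\le C$. So $j=\lfloor\ln\|G(x)\|\rfloor$ takes at most $C\ell$ values. Fix one of them and put $\lambda=r\exp(-j)$.

Consider two chosen points with this value of $j$. If they belong to different balls, then $\|\Delta x\|\ge s$. If they belong to the same ball, (1) gives $\lambda\|\Delta G\|\ge\lambda(t/3)\exp(j)=s/3$. In both cases (3) shows that their images under $\Phi_\lambda$ are at least $s/(9K)$ apart. All these images lie in one ball of radius $Cr$, since $\lambda\|G(x)\|\le3r$. There are thus at most $Ct^{-q}$ chosen points for each $j$.

Summing over $j$ gives $\sum_v n_v\le C\ell\,t^{-q}$. With (9), we obtain $|V|\le C\ell\,t^{-(q-k)}$. □

PROOF OF THEOREM 1.1. Correctness is Lemma 4.2. FA begins with at most $C$ evaluations, and each failure adds at most $3^q$. It remains to count failed faces.

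A present face of side $s<1$ is a face of a child of a failed face of side $2s$. So every failed face $F$ ends a nested sequence of failed faces with sides $1,\frac12,\frac14,\dots$ and nonincreasing dimensions. Divide this sequence into runs of equal dimension $k_1>\dots>k_m$. Let $F_j$ be the last face in run $j$, let $s_j$ be its side, and put $s_0=2$. Then $F_j$ lies in a $k_j$-face of side $s_{j-1}/2$, namely the first face of its run.

Let $v_j$ be a point of $s_j\mathbb Z^q$ nearest to the center of $F_j$. Then:

(a) each $v_j$ lies in $[-M-2,M+2]^q$ and is $k_j$-heavy at scale $s_j>s_{\min}$;

(b) $\|v_j-v_{j-1}\|_\infty\le2s_{j-1}$ for $j\ge2$;

(c) there is a set $I_j$ of $q-k_j$ coordinates such that, for $i\in I_j$, the number $\omega_i-v_{j,i}$ is within $s_j$ of $(s_{j-1}/2)\mathbb Z$.

At most $C$ faces correspond to a given pair $(s_m,v_m)$. The number of failures is therefore at most $C$ times the number of sequences $(k_j,s_j,v_j,I_j)_{j\le m}$ satisfying (a), (b) and (c). This number does not depend on the estimation errors, and it defines $N$.

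Conditions (a) and (b) do not involve $\omega$. For given $j$ and $i\in I_j$, condition (c) allows at most three of the $s_{j-1}/(2s_j)$ patterns for those binary digits of $\omega_i$ whose weights lie in $[s_j,s_{j-1}/2)$. These blocks of digits are disjoint, and hence independent. So (c) has probability at most
$$\prod_j(6s_j/s_{j-1})^{q-k_j}.$$

For fixed dimensions and sides, Lemma 4.4 bounds the number of choices of $v_j$, given $v_{j-1}$. The bound is $C$ if $k_j=q$, and $C\ell\,(s_{j-1}/s_j)^{q-k_j}$ otherwise. For $j=1$, cover $[-M-2,M+2]^q$ by at most $C$ cubes of side 8. The powers of $s_{j-1}/s_j$ cancel against the probability of (c).

Each $s_j$ has at most $C\ell$ possible values. A run of dimension $q$ thus contributes a factor $C\ell$ to the expectation, and a run of lower dimension contributes $C\ell^2$. Summing over the at most $2^q$ choices of dimensions gives $\mathrm EN\le C\ell^{1+2(q-1)}$. □

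## 5. THE PRICE OF AN OBTUSE ANGLE

We now prove Theorem 1.2. Fix $q$ and $K>1$, and let $n$ be large.

### 5.1 The Random Function

Put $w_k=n^{4(k-q)-1}$ for $1\le k\le q$. For $k<q$, attach independent uniform values in $[0,nw_k]$ to the nodes of the grid $n^2w_k\mathbb Z^{q-k}$, and let $\psi_k(x_{k+1},\dots,x_q)$ be their multilinear interpolant. Level $q$ has one node, whose value $\psi_q$ is uniform in $[0,1]$. All levels are independent.

Set $y_k=x_k-\psi_k$. The map $x\mapsto y$ is a homeomorphism, and $\|\Delta y-\Delta x\|\le(q/n)\|\Delta x\|$.

Let $\beta_q=n$ and $\beta_j=q^2\beta_{j+1}^2/w_j$. Write $[t]$ for $t$ truncated to $[-1,1]$, and define
$$H_k(y)=\beta_k\,[y_k/w_k]\prod_{j<k}(1-|y_j|/w_j)_+,\qquad g(x)=H(y)+x.$$
If $|y_k|\ge w_k$, then $g(x)$ is determined by $x$, the values $y_1,\dots,y_{k-1}$, and the sign of $y_k$.

**LEMMA 5.1.** *For large $n$, the function $g$ satisfies (A1), and it satisfies (A2) with $R=13\sqrt q$ and $L\le n^C$. If $\|g(x)\|\le1$, then $|y_k|\le w_k/2$ for all $k$.*

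PROOF. The Jacobian of $H$ is triangular. Almost everywhere, its diagonal entries satisfy $0\le d_j\le\beta_j/w_j$, and $|\partial_jH_k|\le(\beta_{j+1}/\beta_j)d_j$ for $k>j$. Completing the square in $v_j$ gives
$$v^T\nabla H\,v\ \ge\ \sum_{j<q}d_j\Big(v_j^2-\frac{\beta_{j+1}}{\beta_j}\sqrt q\,|v_j|\,\|v\|\Big)\ \ge\ -\sum_{j<q}\frac{q\beta_{j+1}^2}{4\beta_jw_j}\|v\|^2\ \ge\ -\tfrac14\|v\|^2.$$
Also $\Delta y^T\Delta x\ge\frac12\|\Delta y\|^2$ for large $n$. Hence
$$\Delta y^T\Delta g\ge\tfrac14\|\Delta y\|^2.\tag{10}$$
The angle between $\Delta x$ and $\Delta g$ is thus at most $\pi/2+\arcsin(q/n)$, which gives (A1). By (10), $g$ is continuous and strongly monotone as a function of $y$, so it has a root. The bound on $L$ is immediate from the definitions.

At the point $x^\circ$ where $y=0$, we have $\|g(x^\circ)\|=\|x^\circ\|\le2$. If $\|g(x)\|\le1$, then (10) gives $\|y\|\le12$. So $\|x\|_\infty\le13$, which gives the bound on $R$, and $|H_k(y)|\le14$ for all $k$. At a first index with $|y_k|>w_k/2$ we would have $|H_k(y)|\ge n2^{-q}>14$. □

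### 5.2 Counting Evaluations

PROOF OF THEOREM 1.2. It suffices to treat a deterministic algorithm on the random function above. Count its output as one more query. Let $b=\lfloor\frac12\log_3n\rfloor$, and suppose that there are $T\le b^q\le n$ queries.

A referee processes each query $x$ at levels $k=1,2,\dots,q$. Let $\mathcal N_k(x)$ be the set of nodes of the level-$k$ cell containing $(x_{k+1},\dots,x_q)$, with ties broken by a fixed rule. The referee applies the first of these rules that fits.

(a) If a node of $\mathcal N_k(x)$ has been exposed, expose the values of all its nodes and continue to the next level.

(b) If $k=1$, or if $x$ has just scored a hit at level $k-1$, make a *test*. If $|y_k|>2w_k$, announce the sign of $y_k$ and stop. Otherwise announce a *hit*, expose $\mathcal N_k(x)$, and continue.

(c) Stop.

*The announced information determines $g(x)$.* Only rule (c) needs an argument. In that case $x$ passed level $k-1$ by rule (a). Trace cells with common nodes backward in time to an earlier query $x'$ that scored a hit at level $k-1$. For $j\ge k$,
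$$|x_j-x_j'|\le2Tn^2w_{k-1}\le2w_k/n.$$
So $\mathcal N_k(x')$ meets $\mathcal N_k(x)$, and it has not been exposed in full. Hence $x'$ was tested at level $k$ and received a sign. Since $|y_k(x)-y_k(x')|<w_k$, the number $y_k(x)$ has the same sign and exceeds $w_k$ in absolute value. The values $y_1(x),\dots,y_{k-1}(x)$ are known from exposed nodes, so $g(x)$ is determined.

*Hits are rare.* Fix a level $k$, the node values at all other levels, and a word over $\{+,-,\mathrm{hit}\}$ that contains $h$ hits. Run the process with the outcomes of the level-$k$ tests replaced by the letters of this word, computing the answers from what has been announced. This run depends on the level-$k$ values only through the exposed ones.

At a prescribed hit, the nodes of $\mathcal N_k(x)$ are unexposed, so their values are independent and uniform given the past. One of them has interpolation weight at least $2^{-q}$. The hit is therefore true with conditional probability at most $2^{q+2}/n$, and whether it is true is settled by the values exposed at that moment. So the real outcomes begin with the given word with probability at most $(2^{q+2}/n)^h$.

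At most $3^{bh}$ words of length at most $bh$ end in their $h$th hit. Consider the event that, for some level and some $h\ge1$, the $h$th hit comes within the first $bh$ tests. For large $n$ its probability is at most
$$q\sum_{h\ge1}\big(3^b2^{q+2}/n\big)^h<\tfrac12.$$

*Conclusion.* Let $T_k$ and $U_k$ count the tests and the hits at level $k$. Rule (b) gives $T_1\le T$ and $T_{k+1}\le U_k$. Outside the event just considered, $T_k>bU_k$ whenever $U_k\ge1$.

By Lemma 5.1, an output with $\|g(x)\|\le1$ is stopped at no level. So the level-$q$ node is exposed and $U_q\ge1$. Outside that event this forces $T>b^q$, which is a contradiction. The success probability is thus less than $1/2$.

Finally, choose $n$ as large as possible subject to $13\sqrt q\,n^C\le LR/\eta$, and rescale designs and responses. Then $b\ge c_0\ell$. □

## 6. POSTSCRIPT ON NOISE AND UNKNOWN GEOMETRY

### 6.1 Sample Paths and Replications

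Theorem 1.1 places no condition on the estimation errors other than their size. FA can therefore serve as the solver in a retrospective-approximation iteration once the sample path is within $\delta\eta$ of $g$ on $Q$. The sample path may be a step function, may violate (A1), and may have no root. Independent replications give the following.

**COROLLARY 6.1.** *Let $g$ satisfy (A1) and (A2). Suppose that the simulation returns independent unbiased replications with mean squared error at most a known $\sigma^2$, and that $L$ is known. For $0<\alpha<1$, a point with $\|g(x)\|\le\eta$ can be found with probability at least $1-\alpha$ using at most*
$$C\,(1+\sigma^2/\eta^2)\,\ell^{2q-1}\log(2/\alpha)\log(2\ell/\alpha)$$
*replications, where $C$ depends only on $q$ and $K$.*

PROOF. Let $N_0$ be twice the bound on $\mathrm EN$ in Theorem 1.1. Run FA up to $m=\lceil\log_2(2/\alpha)\rceil$ times with independent shifts. Abandon a run if it would exceed $N_0$ evaluations or if Step 3 finds no face. By Markov's inequality, some shift has $N\le N_0$, except with probability $\alpha/2$.

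Compute each estimate as a coordinatewise median of means. With $C(1+\sigma^2/\eta^2)\log(2\ell/\alpha)$ replications, its error exceeds $\delta\eta$ with probability at most $\alpha/(2mN_0)$. A union bound completes the proof. □

### 6.2 Unknown Norms

**COROLLARY 6.2.** *Let $|\cdot|_*$ be an unknown norm with $\|x\|\le|x|_*\le K\|x\|$. Let $f:\mathbb R^q\to\mathbb R^q$ be nonexpansive in this norm, with a fixed point $x^*$ satisfying $\|x^*\|\le R$. Let $0<\eta\le R$. With $C$ depending only on $q$ and $K$:*

(i) *a point with $\|x-f(x)\|\le\eta$ can be found in $C\log^{2q-1}(2R/\eta)$ expected exact evaluations;*

(ii) *if $f$ contracts by a known factor $\beta<1$, a point with $\|x-x^*\|\le\eta$ can be found in $C\log^{2q-1}\big(2R/((1-\beta)\eta)\big)$ expected exact evaluations.*

*The algorithm need not know $K$.*

PROOF. Put $g(x)=x-f(x)$, which is $(K+1)$-Lipschitz. Then
$$|\Delta x+\lambda\Delta g|_*\ge(1+\lambda)|\Delta x|_*-\lambda|\Delta f|_*\ge|\Delta x|_*,$$
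which gives (A1) and hence (i). Part (ii) follows from $\|x-x^*\|\le K\|g(x)\|/(1-\beta)$.

If $K$ is unknown, run copies of FA with $K=2^j$, $j\ge1$, and give copy $j$ a share of the evaluations proportional to $j^{-2}$. With exact evaluations, any copy that returns a point returns a correct one. □

### 6.3 Unknown Units

Suppose that for each pair $x,x'$ there is a matrix $A$, possibly depending on the pair, with $A+A^T\succeq2I$, $\|A\|\le K$ and $\Delta x^TA\,\Delta g\ge0$. Then
$$\|\Delta x\|^2\le\Delta x^TA(\Delta x+\lambda\Delta g)\le K\|\Delta x\|\,\|\Delta x+\lambda\Delta g\|,$$
so (A1) holds. Taking $A$ diagonal covers the changes of scale described in Section 1.1.2.

## 7. SUMMARY OF RESULTS AND CONCLUDING REMARKS

1. In fixed dimension, a root of a Lipschitz function on $\mathbb R^q$ can be approximated in residual with polylogarithmically many evaluations whenever the angle between design steps and response steps is bounded away from $\pi$. This includes fixed points of maps that are nonexpansive in an unknown norm.

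2. With noisy evaluations, the effort is the usual $\sigma^2/\eta^2$ up to polylogarithmic factors. No structure is required of the sample paths beyond closeness to $g$.

3. The right angle governs the power of the logarithm. The exponent is 1 for increasing functions, and it lies between $q$ and $2q-1$ for every fixed obtuse bound below $\pi$. We have not determined its exact value. The lower bound is for the whole class (A1), and we do not claim it for the subclass in Corollary 6.2.

4. Our constant for an unknown norm depends on its distortion $K$. We do not know whether a dependence polynomial in $\log K$ is possible. Nor do we know whether the same bounds hold for deterministic algorithms, or for maps defined only on a convex subset of $\mathbb R^q$.
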